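\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The number of players in the reduction of Rosen's game\\ to a classical game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calder\'on and Cotrina reduced Rosen's shared-constraint game with finitely many players to a classical Nash game. We determine for how many players such a reduction is possible. Strategies are finite-dimensional, the shared constraint is convex and compact in the product topology, and each objective function is continuous and quasi-convex in its player's variable. Every continuous family of such games has a continuous reduction if, and only if, the set of players is countable. Every family that is measurable for the product $\sigma$-algebra has a measurable reduction if, and only if, there are at most $\aleph_1$ players. For a continuum of players, this is the continuum hypothesis. Both counterexamples have a single linear coupling constraint. We also prove that equilibria exist for every set of players. Over ZF with the Boolean prime ideal theorem, where the Arrow--Debreu theorem holds for every set of players, this last result is equivalent to the axiom of choice.
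\end{abstract}

\section{Introduction}

In a Nash game \cite{Nash} each player minimizes a loss over a fixed strategy set. In the abstract economies of Arrow and Debreu \cite{AD}, the set available to a player moves continuously with the decisions of the others. Rosen \cite{Rosen} proposed a third model, in which the players are tied by one convex constraint, such as a bound on the total use of a resource. He proved that an equilibrium exists when the constraint set is compact and each objective function is continuous and convex in its player's variable. Later, Facchinei \emph{et al.} \cite{FFP} treated pseudo-convex functions, Aussel and Dutta \cite{AuDu} semistrictly quasi-convex ones, and Bueno \emph{et al.} \cite{BCC} quasi-convex ones.

Rosen's game need not be an abstract economy, because its constraint maps may fail to be lower semicontinuous. Nevertheless, Calder\'on and Cotrina \cite{CC} deduced Rosen's theorem from that of Arrow and Debreu. They reduced the game to a classical one, with two players in the convex case and, by combining \cite{BCC} with the work of Yu \emph{et al.} \cite{YWY}, with three players in the quasi-convex case. Games with continuous constraint maps had been reduced to classical games by Cotrina and Fierro \cite{CF}. All these works assume finitely many players.

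For classical games and abstract economies this assumption is unnecessary, see Ma \cite{Ma}, Toussaint \cite{Toussaint} and, for mixed strategies, Khan \emph{et al.} \cite{KPS}. We show that for the reduction of Rosen's game the number of players does matter, and we find the exact bounds. We keep the hypotheses of \cite[Theorem 4.4]{CC}: finite-dimensional strategies, a compact convex constraint, and continuous objective functions that are quasi-convex in their player's variable. Only the set of players becomes arbitrary, and joint strategies carry the product topology. This differs from the nonatomic model with coupling constraints of Jacquot and Wang \cite{JW}, in which a single player is negligible.

The reduction in \cite{CC} is given by a formula, so it depends continuously, and measurably, on any parameter on which the objective functions so depend. We construct a reduction with both properties for countably many players (Theorem \ref{T-countable}). It leads to a convex game with two players, even in the quasi-convex case. For any uncountable set of players, on the other hand, we exhibit a one-parameter family of games with no continuous reduction, even to abstract economies with arbitrarily many players in arbitrary locally convex spaces (Theorem \ref{T-continuous}).

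If continuity is replaced by measurability for the product $\sigma$-algebras, then exactly one more cardinal is gained. Measurable reductions, and measurable selections of equilibria, always exist if, and only if, there are at most $\aleph_1$ players (Theorem \ref{T-measurable}). For a continuum of players, their existence is therefore equivalent to the continuum hypothesis.

These obstructions do not come from a lack of equilibria: we prove that an equilibrium exists for every set of players (Theorem \ref{T-existence}). In this generality, however, Rosen's theorem is strictly stronger than that of Arrow and Debreu. The latter follows in ZF from the Boolean prime ideal theorem, and under that assumption the former is equivalent to the axiom of choice (Theorem \ref{T-choice}).

Section \ref{S-prelim} collects definitions and known results. In Section \ref{S-game} we define reductions and prove the two positive results on countable and on arbitrary sets of players. Sections \ref{S-cont} and \ref{S-meas} give the bounds for continuous and for measurable reductions. Section \ref{S-choice} deals with the axiom of choice, which is used freely until then.

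\section{Definitions, notation and known results}\label{S-prelim}

A real-valued function on a convex set is \emph{quasi-convex} if its lower level sets are convex. A set-valued map $C:P\tos Y$ between topological spaces is:
\begin{itemize}
\item \emph{lower semicontinuous} if $\{p:C(p)\cap V\neq\emptyset\}$ is open for every open set $V$;
\item \emph{upper semicontinuous} if $\{p:C(p)\subset V\}$ is open for every open set $V$;
\item \emph{continuous} if it has both properties.
\end{itemize}

Finite sets count as countable. Products of topological spaces carry the product topology. Products of measurable spaces carry the product $\sigma$-algebra, which is generated by the coordinate projections, and a topological factor is given its Borel $\sigma$-algebra. For a countable product of separable metric spaces, the product $\sigma$-algebra contains all closed sets.

A function on a product \emph{depends only on} a set $J$ of coordinates if it takes the same value at any two points that agree on $J$. We use the same expression for sets, through their indicator functions.

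\begin{proposition}\label{P-depend}
A real-valued function on a product depends only on countably many coordinates in each of the following cases:
\begin{enumerate}
\item the factors are separable metric spaces and the function is continuous;
\item the factors are measurable spaces and the function is measurable.
\end{enumerate}
\end{proposition}

For the first case see Ross and Stone \cite{RS}. The second holds because the sets that depend only on countably many coordinates form a $\sigma$-algebra containing the generators.

The next result is a particular case of the measurable maximum theorem \cite[Theorem 18.19]{AB}.

\begin{proposition}\label{P-select}
Let $T$ be a measurable space, $M$ a non-empty compact metrizable space, and $g:T\times M\to\R$ a function that is measurable in its first variable and continuous in its second. Then there is a measurable map $\zeta:T\to M$ with $\zeta(t)\in\argmin_M g(t,\cdot)$ for all $t\in T$.
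\end{proposition}

By an \emph{economy} we mean an arbitrary set $I$ of players together with, for each $i\in I$:
\begin{itemize}
\item a non-empty compact convex subset $Z_i$ of a Hausdorff locally convex space;
\item a continuous function $f_i$ on $Z=\prod_{j\in I}Z_j$, quasi-convex in $z^i$;
\item a continuous map $C_i:\prod_{j\neq i}Z_j\tos Z_i$ with non-empty compact convex values.
\end{itemize}
A point $z=(z^i,z^{-i})\in Z$ is an \emph{equilibrium} if $z^i$ minimizes $f_i(\cdot,z^{-i})$ over $C_i(z^{-i})$ for all $i$. The economy is a \emph{classical game} if each $C_i$ is constantly equal to $Z_i$.

\begin{theorem}[Arrow, Debreu, Fan, Glicksberg]\label{T-AD}
Every economy has an equilibrium.
\end{theorem}

This form of the result in \cite{AD} is a standard consequence of the fixed point theorem of Fan \cite{Fan} and Glicksberg \cite{Glicksberg}. We recall its proof in Section \ref{S-choice}.

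We also use the closed graph part of Berge's maximum theorem. If $Y$ is Hausdorff, $C:P\tos Y$ is continuous with compact values and $f:P\times Y\to\R$ is continuous, then the map $p\mapsto\argmin_{C(p)}f(p,\cdot)$ has closed graph. Indeed, if $(p,y)$ is outside the graph, then either $y\notin C(p)$ or some point of $C(p)$ is strictly better than $y$, and both conditions are open.

\section{Rosen's game with infinitely many players}\label{S-game}

Let $N$ be any non-empty set of players. Player $\nu$ chooses $x^\nu\in\R^{n_\nu}$, where $1\leq n_\nu<\infty$, and we put $E=\prod_{\nu\in N}\R^{n_\nu}$. A \emph{Rosen game} consists of a non-empty compact convex set $X\subset E$ and of continuous functions $\theta_\nu:E\to\R$, $\nu\in N$, with $\theta_\nu$ quasi-convex in $x^\nu$. A point $x\in X$ is an \emph{equilibrium} if, for each $\nu$,
\[
\theta_\nu(x)\leq\theta_\nu(y,x^{-\nu})\quad\mbox{for all }y\in X_\nu(x^{-\nu}):=\{y\in\R^{n_\nu}:(y,x^{-\nu})\in X\}.
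\]
For $J\subset N$, we denote by $x^J$, $X^J$ and $E^J$ the projections of $x$, $X$ and $E$ onto the coordinates in $J$.

Our examples are built from the compact convex sets
\[
\Delta(A):=\Big\{x\in[0,1]^A:~\sum_{a\in A}x^a\leq1\Big\},
\]
where the sum is the supremum of the finite partial sums. They describe the sharing of one unit of a resource.

\begin{example}
Let $N$ be infinite, $X=\Delta(N)$ and $\theta_\nu(x)=-x^\nu$. The equilibria are the points whose coordinates add up to $1$. A sequence of distinct unit vectors converges to $0$. Hence the maps $X_\nu$ are not lower semicontinuous, and the set of equilibria is not closed. In particular, limits of equilibria of finite subgames need not be equilibria.
\end{example}

When $N$ is finite and each $\theta_\nu$ is convex in $x^\nu$, Calder\'on and Cotrina \cite[Proposition 3.7]{CC} consider the classical game on $X\times X$ with objective functions
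\begin{equation}\label{E-CC}
\|x-y\|\quad\mbox{and}\quad\sum_{\nu\in N}\theta_\nu(y^\nu,x^{-\nu}).
\end{equation}
They show that the map $(x,y)\mapsto x$ sends its equilibria to equilibria of the Rosen game. To prove impossibility results we need a notion that covers all constructions of this kind.

A \emph{family} of Rosen games, indexed by a non-empty set $T$, consists of a fixed set $X$ and of functions $\theta_\nu:T\times E\to\R$ such that $G_t=(X,\{\theta_\nu(t,\cdot)\}_{\nu\in N})$ is a Rosen game for each $t$. The family is \emph{continuous} if $T$ is a topological space and each $\theta_\nu$ is continuous on $T\times E$. It is \emph{measurable} if $T$ is a measurable space and each $\theta_\nu$ is measurable on $T\times\prod_\nu\R^{n_\nu}$.

A \emph{reduction} of the family consists of economies
\[
\mathcal{E}_t=\{Z_i,f_i(t,\cdot),C_i(t,\cdot)\}_{i\in I},\qquad t\in T,
\]
and of a map $\pi:T\times Z\to E$ such that $\pi(t,z)$ is an equilibrium of $G_t$ whenever $z$ is an equilibrium of $\mathcal{E}_t$. The reduction is:
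\begin{itemize}
\item \emph{continuous} if $\pi$ and all $f_i$ and $C_i$ are jointly continuous in $t$ and the strategies;
\item \emph{measurable} if $\pi$, all $f_i$ and all the sets $\{(t,z):z^i\in C_i(t,z^{-i})\}$ are measurable on $T\times\prod_i Z_i$.
\end{itemize}

A reduction may be tailored to the family, may have any number of players, and need not reach all equilibria. Some regularity must be required, since otherwise $\pi$ could ignore $z$ and pick an arbitrary equilibrium of each $G_t$. The reduction \eqref{E-CC} is continuous for continuous families and measurable for measurable ones.

\subsection{Countably many players}

Fix a Rosen game and numbers $r_\nu\geq\max_{x\in X}\|x^\nu\|$. Let $B_\nu$ and $S_\nu$ be the Euclidean closed unit ball and unit sphere of $\R^{n_\nu}$. For $x\in E$, $q\in S_\nu$ and $p\in B_\nu$ we define
\begin{align*}
h_\nu(x,q)&:=\max_{\|d\|\leq2r_\nu+1}\min\big\{\langle q,d\rangle,~\theta_\nu(x)-\theta_\nu(x^\nu+d,x^{-\nu})\big\},\\
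H_\nu(x,p)&:=\max_{u\in B_\nu}\,\min_{q\in S_\nu}\big(\langle u,p-q\rangle+h_\nu(x,q)\big).
\end{align*}
The zeros of $H_\nu(x,\cdot)$ will be convex combinations of unit normals to a strict lower level set. These are the vectors used in the variational inequality of Bueno \emph{et al.} \cite{BCC}, which follows \cite{AuDu}. The idea of describing a set-valued map as a set of minimizers is that of the inverse maximum theorems used in \cite{YWY,CF}. The explicit formula lets us control the dependence on $\theta_\nu$.

\begin{proposition}\label{P-H}
The function $H_\nu$ is continuous, is convex in $p$, and takes values in $[0,2]$. Moreover, for every $x\in E$:
\begin{enumerate}
\item there is $p\in B_\nu$ with $H_\nu(x,p)=0$;
\item if $H_\nu(x,p)=0$, $\|d\|\leq2r_\nu$ and $\theta_\nu(x^\nu+d,x^{-\nu})<\theta_\nu(x)$, then $\langle p,d\rangle<0$.
\end{enumerate}
\end{proposition}
\begin{proof}
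The extrema are taken over fixed compact sets, so $h_\nu$ and $H_\nu$ are continuous. The function $H_\nu(x,\cdot)$ is a maximum of affine functions, hence convex. Taking $d=0$ and $u=0$ shows that $h_\nu\geq0$ and $H_\nu\geq0$.

Fix $x$ and consider the sets
\[
L=\{d:\|d\|\leq2r_\nu+1,~\theta_\nu(x^\nu+d,x^{-\nu})<\theta_\nu(x)\},\qquad Q=\{q\in S_\nu:h_\nu(x,q)=0\}.
\]
A unit vector $q$ belongs to $Q$ exactly when $\langle q,d\rangle\leq0$ for all $d\in L$. Since $L$ is convex and $0\notin L$, the finite-dimensional separation theorem shows that the compact set $Q$ is non-empty. For $q\in Q$ we have $H_\nu(x,p)\leq\|p-q\|$. This gives $H_\nu\leq2$ and part {\it 1}.

We claim that $H_\nu(x,p)>0$ if $p\notin\co Q$. Choose a unit vector $u$ with $\langle u,p-q\rangle>0$ for all $q\in Q$. The compact set $\{q\in S_\nu:\langle u,p-q\rangle\leq0\}$ misses $Q$, so $h_\nu(x,\cdot)\geq c$ on it for some $c\in\,]0,1]$. Then $\langle\frac c3u,p-q\rangle+h_\nu(x,q)>0$ for every $q\in S_\nu$, and the claim follows.

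Finally, let $p$ and $d$ be as in part {\it 2}. The point $d$ is interior to $L$, so $\langle q,d\rangle<0$ for every $q\in Q$. Since $p\in\co Q$, we get $\langle p,d\rangle<0$.
\end{proof}

Suppose now that $N$ is countable. As in \cite{Rosen} we give weights to the players. Choose $w_\nu>0$ with $\sum_\nu w_\nu(1+r_\nu)<\infty$, and put $Z_1=X$, $Z_2=\prod_\nu B_\nu$,
\begin{equation}\label{E-two}
f_1(x,p)=\sum_{\nu\in N}w_\nu\langle p^\nu,x^\nu\rangle\quad\mbox{and}\quad f_2(x,p)=\sum_{\nu\in N}w_\nu H_\nu(x,p^\nu).
\end{equation}

\begin{theorem}\label{T-countable}
For a Rosen game with countably many players, \eqref{E-two} is a classical two-player game in which each objective function is convex in its player's variable. If $(x,p)$ is an equilibrium of it, then $x$ is an equilibrium of the Rosen game. For a continuous (resp.\ measurable) family, this construction and the map $\pi(t,x,p)=x$ give a continuous (resp.\ measurable) reduction.
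\end{theorem}
\begin{proof}
Both series converge uniformly on $Z_1\times Z_2$, so the first assertion follows from Proposition \ref{P-H}. Let $(x,p)$ be an equilibrium. By part {\it 1} of that proposition, the minimum of $f_2(x,\cdot)$ is $0$, and so $H_\nu(x,p^\nu)=0$ for all $\nu$. Suppose that $y=(x^\nu+d,x^{-\nu})\in X$ and $\theta_\nu(y)<\theta_\nu(x)$. Then $\|d\|\leq2r_\nu$, and part {\it 2} gives
\[
f_1(y,p)-f_1(x,p)=w_\nu\langle p^\nu,d\rangle<0,
\]
which is impossible. Hence $x$ is an equilibrium of the Rosen game.

In a family, $r_\nu$ and $w_\nu$ are chosen independently of $t$, and the series converge uniformly in $t$ as well. Extrema over fixed compact sets preserve joint continuity. They also preserve joint measurability here, because they can be taken over countable dense sets.
\end{proof}

\subsection{Arbitrarily many players}

Uncountably many positive weights cannot have a finite sum. We therefore let the players decide in a well-ordered sequence of countable groups, obtained by the usual closing-off argument.

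\begin{theorem}\label{T-existence}
Every Rosen game, with any set of players, has an equilibrium.
\end{theorem}
\begin{proof}
By Proposition \ref{P-depend}, each $\theta_\nu$ depends only on a countable set $D_\nu\subset N$. Call $J\subset N$ \emph{self-contained} if $D_\nu\subset J$ for all $\nu\in J$. Unions of self-contained sets are self-contained. Starting from $\{\nu\}$ and repeatedly adding the sets $D_\mu$ of the players already present, we obtain a countable self-contained set $\widehat D_\nu$ containing $\nu$. Write $N=\{\nu_\alpha:\alpha<\kappa\}$, where $\kappa=|N|$, and put
\[
J_\alpha=\bigcup_{\beta<\alpha}\widehat D_{\nu_\beta}\quad(\alpha\leq\kappa),\qquad A_\alpha=J_{\alpha+1}\setminus J_\alpha\quad(\alpha<\kappa).
\]
The sets $A_\alpha$ are countable and pairwise disjoint, and their union is $N$.

We define $x^{A_\alpha}$ by recursion in such a way that $x^{J_\alpha}\in X^{J_\alpha}$ for all $\alpha\leq\kappa$. Assume that $x^{J_\alpha}\in X^{J_\alpha}$ has been defined. If $A_\alpha$ is empty there is nothing to do. Otherwise, the set
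\begin{equation}\label{E-fibre}
Y=\{y\in E^{A_\alpha}:~(x^{J_\alpha},y)\in X^{J_{\alpha+1}}\}
\end{equation}
is non-empty, compact and convex. For $\nu\in A_\alpha$, the function $\theta_\nu$ depends only on $J_{\alpha+1}$. Thus $Y$ and the functions $y\mapsto\theta_\nu(x^{J_\alpha},y)$ form a Rosen game with players $A_\alpha$, which we call the \emph{game at stage $\alpha$}. By Theorems \ref{T-AD} and \ref{T-countable} it has an equilibrium, and we take it as $x^{A_\alpha}$.

If $\lambda\leq\kappa$ is a limit ordinal, the sets $\{v\in X:v^{J_\alpha}=x^{J_\alpha}\}$, $\alpha<\lambda$, are non-empty, compact and nested. They have a common point, so $x^{J_\lambda}\in X^{J_\lambda}$.

The recursion produces $x\in X$. Let $\nu\in A_\alpha$ and let $v\in X$ satisfy $v^{-\nu}=x^{-\nu}$. Then $v^{A_\alpha}$ belongs to the set \eqref{E-fibre}, so it is a feasible deviation of player $\nu$ in the game at stage $\alpha$. Therefore $\theta_\nu(x)\leq\theta_\nu(v)$.
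\end{proof}

This proof solves a transfinite sequence of classical games. The next two sections ask whether one economy can replace the sequence.

\section{Continuous reductions}\label{S-cont}

The following family has one real parameter and one coupling constraint. Each objective function is linear in its player's variable and involves at most one other player.

\begin{example}\label{Ex-Cantor}
Let $N$ be uncountable and $T=[0,1]$. Let $\mathcal{C}$ be the middle-thirds Cantor set, put $\delta(t)=\dist(t,\mathcal{C})$, and fix $A\subset\mathcal{C}$ with $|A|=\aleph_1$. To each $a\in A$ we assign two players of $N$, with no player used twice: an \emph{observer}, who chooses $s^a\in\R$, and a \emph{consumer}, who chooses $y^a\in\R$. Any remaining players are confined to the strategy $0$, have loss $0$, and are omitted from the notation. The constraint is
\[
(s,y)\in X=[0,1]^A\times\Delta(A),
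\]
and the objective functions of observer $a$ and consumer $a$ are, respectively,
\[
\big(|t-a|-4\delta(t)\big)\,s^a\qquad\mbox{and}\qquad(1-2s^a)\,y^a.
\]
This is a continuous family of Rosen games. On $X$, all its objective functions are $5$-Lipschitz in $t$.
\end{example}

We show that a closed set of equilibria would have to give each consumer $a$ priority near the parameter $a$, and that these priorities are incompatible. The counting step is the one which shows, in general topology, that the Cantor tree is not collectionwise Hausdorff.

\begin{proposition}\label{P-Cantor}
In Example \ref{Ex-Cantor}, there is no compact set $\Gamma\subset[0,1]\times X$ whose section at every $t\in[0,1]$ is a non-empty set of equilibria of $G_t$.
\end{proposition}
\begin{proof}
We first note two properties of an equilibrium $(s,y)$ of $G_t$, for $a\in A$.
\begin{enumerate}
\item[(a)] If $|t-a|<4\delta(t)$, then $s^a=1$.
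\item[(b)] If $t=a$ and $s^a=1$, then $y^a=1$.
\end{enumerate}
Property (a) is immediate. In (b) we have $\delta(t)=0$, so every observer $b\neq a$ chooses $s^b=0$. Consumer $b$ can always reduce his consumption, and so chooses $y^b=0$. Consumer $a$ then minimizes $-y^a$ over $[0,1]$, which proves (b).

Suppose that $\Gamma$ exists. For $a\in A$, the set
\[
\{(t,s,y)\in\Gamma:~s^a=1,~y^a\leq1/2\}
\]
is compact. By (b), its projection onto $[0,1]$ does not contain $a$. In view of (a), there is an integer $k(a)\geq1$ such that, for all $(t,s,y)\in\Gamma$,
\begin{equation}\label{E-priority}
|t-a|\leq3^{-k(a)}\mbox{ and }|t-a|<4\delta(t)\quad\Longrightarrow\quad y^a>1/2.
\end{equation}
Since $A$ is uncountable, there is $k$ such that $k(a)=k$ for infinitely many $a$. Step $k$ of the construction of $\mathcal{C}$ leaves $2^k$ closed intervals of length $\ell=3^{-k}$. One of them contains two distinct points $a,b\in A$ with $k(a)=k(b)=k$. Let $t$ be its midpoint. Then $\delta(t)=\ell/6$ and
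\[
\max\{|t-a|,|t-b|\}\leq\ell/2<4\delta(t).
\]
Take $(s,y)$ with $(t,s,y)\in\Gamma$. By \eqref{E-priority} we have $y^a+y^b>1$, contrary to $y\in\Delta(A)$.
\end{proof}

We can now state the first bound.

\begin{theorem}\label{T-continuous}
For a non-empty set $N$ the following are equivalent:
\begin{enumerate}
\item $N$ is countable;
\item every continuous family of Rosen games with players $N$ has a continuous reduction to classical two-player games;
\item every continuous family of Rosen games with players $N$, indexed by $[0,1]$, has a continuous reduction.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{T-countable} shows that {\it 1} implies {\it 2}, and {\it 2} clearly implies {\it 3}. Let $N$ be uncountable, and suppose that the family of Example \ref{Ex-Cantor} has a continuous reduction. Let $W$ be the set of pairs $(t,z)$ such that $z$ is an equilibrium of $\mathcal{E}_t$. By Berge's theorem, applied to each player, $W$ is closed in the compact space $[0,1]\times Z$. By Theorem \ref{T-AD} it projects onto $[0,1]$. The compact set $\Gamma=\{(t,\pi(t,z)):(t,z)\in W\}$ then contradicts Proposition \ref{P-Cantor}.
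\end{proof}

\begin{remark}
The proof uses only that $W$ is compact and projects onto $[0,1]$. It therefore also excludes reformulations as variational inequalities or fixed point problems, whenever their solution sets are non-empty, have compact graph, and are mapped continuously to equilibria.
\end{remark}

\section{Measurable reductions}\label{S-meas}

A \emph{measurable equilibrium} of a measurable family is a map $\xi:T\to X$ such that each coordinate $\xi^\nu$ is measurable and $\xi(t)$ is an equilibrium of $G_t$ for every $t\in T$. Such a map can be found one cardinal beyond the bound of Theorem \ref{T-continuous}.

\begin{proposition}\label{P-aleph1}
If $|N|\leq\aleph_1$, then every measurable family of Rosen games with players $N$ has a measurable equilibrium.
\end{proposition}
\begin{proof}
By Proposition \ref{P-depend}, each $\theta_\nu(t,x)$ depends only on $t$ and $x^{D_\nu}$, for a countable set $D_\nu$ that is independent of $t$. We can thus run the recursion of Theorem \ref{T-existence} for all $t$ at once, with the same sets $J_\alpha$ and $A_\alpha$. It suffices to make a measurable choice at each stage.

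Fix $\alpha<\kappa$ with $A_\alpha\neq\emptyset$, and write $J=J_\alpha$ and $A=A_\alpha$. Since $\kappa\leq\aleph_1$, the ordinal $\alpha$ is countable, and hence so is $J$. Assume that $\xi^J:T\to X^J$ has been defined and has measurable coordinates. Let $Y(t)\subset X^A$ be the set \eqref{E-fibre} associated with $\xi^J(t)$.

We claim that, for every continuous $\varphi:X^A\to\R$, the function
\begin{equation}\label{E-min}
t\mapsto\min_{y\in Y(t)}\varphi(y)
\end{equation}
is measurable. Indeed, it is at most $c$ exactly when $\xi^J(t)$ lies in the projection onto $E^J$ of the compact set $\{v\in X^{J\cup A}:\varphi(v^A)\leq c\}$. This projection is closed. As $J$ is countable, it belongs to the product $\sigma$-algebra, and the claim follows.

Now apply \eqref{E-two} to the game at stage $\alpha$, with constants $r_\nu=\max_{x\in X}\|x^\nu\|$ and weights $w_\nu$, $\nu\in A$, independent of $t$. The resulting functions $f_1(y,p)$ and $f_2(t,y,p)$ are defined and continuous in $(y,p)$ on the whole compact metrizable space
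\[
M=X^A\times\prod_{\nu\in A}B_\nu.
\]
For fixed $y\in E^A$, the function $t\mapsto\theta_\nu(t,\xi^J(t),y)$ is measurable. Hence $f_2$ is measurable in $t$, as in the proof of Theorem \ref{T-countable}. Using a compatible metric on $X^A$, define
\[
g(t,y,p)=\dist(y,Y(t))+\Big|f_1(y,p)-\min_{v\in Y(t)}f_1(v,p)\Big|+f_2(t,y,p).
\]
This function is non-negative and continuous in $(y,p)\in M$. It is measurable in $t$, because the functions \eqref{E-min} are. The zeros of $g(t,\cdot)$ are the equilibria of the two-player game on $Y(t)\times\prod_{\nu\in A}B_\nu$, and they exist by Theorem \ref{T-AD}. Proposition \ref{P-select} gives a measurable map $t\mapsto(y(t),p(t))$ with $g(t,y(t),p(t))=0$. By Theorem \ref{T-countable}, the point $\xi^A(t):=y(t)$ is an equilibrium of the game at stage $\alpha$.
\end{proof}

In the next family the parameter simply records who wants the resource.

\begin{example}\label{Ex-types}
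Let $T=\{0,1\}^N$, with its product $\sigma$-algebra, and let
\[
X=\Delta(N),\qquad\theta_\nu(t,x)=(1-2t_\nu)\,x^\nu.
\]
This is a measurable family. Denote by $e_\nu$ the unit vector of index $\nu$. The only equilibrium of $G_{e_\nu}$ is $e_\nu$: every other player chooses $0$, and player $\nu$ then chooses $1$.
\end{example}

The proof below uses a free pair for a set mapping, as in Kuratowski's characterization of the alephs \cite{Kuratowski}.

\begin{proposition}\label{P-aleph2}
If $|N|\geq\aleph_2$, then the family of Example \ref{Ex-types} has no measurable reduction.
\end{proposition}
\begin{proof}
Suppose that it has one. By Proposition \ref{P-depend}, each coordinate $\pi^\nu$ of $\pi$, each $f_i$, and the graph of each $C_i$ depend only on countably many coordinates of $(t,z)$. Fix $\nu\in N$. Start with the coordinates on which $\pi^\nu$ depends. For each $i\in I$ that has appeared, add those on which $f_i$ and the graph of $C_i$ depend, and repeat this step countably many times. We obtain countable sets $F(\nu)\subset N$ and $I(\nu)\subset I$ with the following property:
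\begin{itemize}
\item[$(*)$] the function $\pi^\nu$ and, for all $i\in I(\nu)$, the function $f_i$ and the graph of $C_i$ depend only on $(t_\mu)_{\mu\in F(\nu)}$ and $(z^j)_{j\in I(\nu)}$.
\end{itemize}

We claim that if $t$ agrees with $e_\nu$ on $F(\nu)$, then $\pi^\nu(t,z)=1$ for every equilibrium $z$ of $\mathcal{E}_t$. In the economy $\mathcal{E}_{e_\nu}$, freeze the strategy of each player $i\in I(\nu)$ at $z^i$. The remaining players, if there are any, form an economy, which has an equilibrium by Theorem \ref{T-AD}. Together with the frozen strategies it gives a point $\bar z\in Z$. By $(*)$, each player in $I(\nu)$ faces the same minimization problem at $(e_\nu,\bar z)$ as at $(t,z)$. Thus $\bar z$ is an equilibrium of $\mathcal{E}_{e_\nu}$, and so $\pi(e_\nu,\bar z)=e_\nu$. Using $(*)$ again, $\pi^\nu(t,z)=\pi^\nu(e_\nu,\bar z)=1$, as claimed.

Take $A\subset N$ with $|A|=\aleph_1$. The set $A\cup\bigcup_{\mu\in A}F(\mu)$ has cardinality $\aleph_1$, so there is $\nu\in N$ outside it. Since $F(\nu)$ is countable, there is $\mu\in A\setminus F(\nu)$. Then
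\[
\mu\neq\nu,\qquad\mu\notin F(\nu),\qquad\nu\notin F(\mu).
\]
Let $t=e_\mu+e_\nu$ and let $z$ be an equilibrium of $\mathcal{E}_t$. The claim applies to both $\mu$ and $\nu$, and gives $\pi^\mu(t,z)=\pi^\nu(t,z)=1$. This contradicts $\pi(t,z)\in\Delta(N)$.
\end{proof}

The two propositions give the second bound.

\begin{theorem}\label{T-measurable}
For a non-empty set $N$ the following are equivalent:
\begin{enumerate}
\item $|N|\leq\aleph_1$;
\item every measurable family of Rosen games with players $N$ has a measurable equilibrium;
\item every measurable family of Rosen games with players $N$ has a measurable reduction.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{P-aleph1}, {\it 1} implies {\it 2}. A measurable equilibrium $\xi$ yields a measurable reduction in which $Z$ is a single point and $\pi(t,z)=\xi(t)$, so {\it 2} implies {\it 3}. By Proposition \ref{P-aleph2}, {\it 3} implies {\it 1}.
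\end{proof}

\begin{corollary}
For $N=[0,1]$, each of statements 2 and 3 of Theorem \ref{T-measurable} is equivalent to the continuum hypothesis.
\end{corollary}

\begin{remark}
We add two comments on Proposition \ref{P-aleph2}.
\begin{enumerate}
\item A variant excludes approximate equilibria. Replace $\Delta(N)$ by
\[
X=\{x\in[0,1]^N:~x^\mu+x^\nu\leq1\mbox{ for all }\mu\neq\nu\},
\]
and fix $\varepsilon\in[0,1/4[$. Require only that $\pi(t,z)$ be a point of $X$ at which no player can gain more than $\varepsilon$. For $t=e_\nu$, such a point satisfies $x^\mu\leq\varepsilon$ for all $\mu\neq\nu$, and hence $x^\nu\geq1-2\varepsilon>1/2$. The same proof then gives a contradiction.
\item The proof uses that equilibria are required for every parameter, and that $T$ carries the uncompleted product $\sigma$-algebra. We do not claim that the bound $\aleph_1$ is sharp for standard Borel parameter spaces, or when null sets of parameters may be discarded.
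\end{enumerate}
\end{remark}

\section{The role of the axiom of choice}\label{S-choice}

It remains possible that Theorem \ref{T-existence} follows from Theorem \ref{T-AD} by some argument that is not a reduction. Since both are theorems of ZFC, this question has content only over a weaker theory. In this section we work in ZF, and compactness is defined by open covers.

We denote by BPI the statement that every non-trivial Boolean algebra has a prime ideal. It is equivalent to Tychonoff's theorem for compact Hausdorff spaces, see \cite{Herrlich,Jech}. It follows that, under BPI, a product of non-empty compact Hausdorff spaces is also non-empty: add an isolated point to each factor and use the finite intersection property.

The use of a product of simplices in the next proof is adapted from the argument of Bell and Fremlin \cite{BF} on extreme points.

\begin{theorem}\label{T-choice}
Assume ZF and BPI. Then Theorem \ref{T-AD} holds, and the following are equivalent:
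\begin{enumerate}
\item the axiom of choice;
\item every Rosen game has an equilibrium;
\item every Rosen game with $n_\nu=1$ and $\theta_\nu(x)=-x^\nu$ for all $\nu$ has an equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
We check that the usual proof of Theorem \ref{T-AD}, which follows \cite{Fan,Glicksberg}, needs only BPI. The set $Z$ is non-empty, compact and convex. For $z\in Z$, let $\Phi(z)$ be the product of the players' sets of best responses to $z$. These sets are non-empty, compact and convex, so $\Phi(z)$ is non-empty and convex. The graph of $\Phi$ is closed, by the argument at the end of Section \ref{S-prelim}.

Suppose that $\Phi$ has no fixed point. Then the compact set $\{y-z:z\in Z,~y\in\Phi(z)\}$ does not contain $0$, so it misses a closed convex symmetric neighbourhood $V$ of $0$. Take a finite set $F\subset Z$ with $Z\subset F+V$, and let $P=\co F$. The map $z\mapsto(\Phi(z)+V)\cap P$ from $P$ to itself has non-empty convex values. Its graph is closed, being a projection of the compact set
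\[
\{(z,y,w)\in P\times Z\times P:~y\in\Phi(z),~w-y\in V\}.
\]
Kakutani's theorem gives $z\in\Phi(z)+V$, contrary to the choice of $V$. Kakutani's theorem holds in ZF, since the choices in its proof are made from non-empty compact subsets of a Euclidean space, where one can take the lexicographically least point. This proves Theorem \ref{T-AD}.

Theorem \ref{T-existence} says that {\it 1} implies {\it 2}, and {\it 3} is a particular case of {\it 2}. Assume {\it 3}, and let $(A_j)_{j\in\Lambda}$ be a non-empty family of pairwise disjoint non-empty sets. Let $N$ be any set containing their union, and put
\begin{equation}\label{E-blocks}
X=\Big\{x\in[0,1]^N:~\sum_{\nu\in A_j}x^\nu\leq1\mbox{ for all }j\in\Lambda\Big\},\qquad\theta_\nu(x)=-x^\nu.
\end{equation}
The set $X$ is closed and convex and contains $0$. It is compact by BPI. Let $x$ be an equilibrium. It does not vanish identically on any $A_j$, for otherwise a player of $A_j$ could move to $1$. Since the sum over $A_j$ is at most $1$, the function $\nu\mapsto x^\nu$ attains its maximum over $A_j$ on a finite non-empty set $F_j$. By BPI the product of the finite discrete spaces $F_j$ is non-empty. Any of its elements is a choice function for $(A_j)_{j\in\Lambda}$.
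\end{proof}

Halpern and L\'evy \cite{HL} proved that, if ZF is consistent, then it has a model in which BPI holds and some infinite set of real numbers has no countably infinite subset; see also \cite{Jech}. This separates the two existence theorems already for a continuum of players.

\begin{corollary}
If ZF is consistent, then it has a model in which every economy has an equilibrium, while some Rosen game with set of players $\R$, linear objective functions and countably many linear coupling constraints has none.
\end{corollary}
\begin{proof}
Work in the model just described, where Theorem \ref{T-AD} holds by Theorem \ref{T-choice}. Let $D\subset\R$ be infinite with no countably infinite subset. For $j\geq1$, let $A_j$ be the non-empty set of $j$-tuples of distinct elements of $D$. Take $N=\bigcup_{j\geq1}\R^j$, which is in bijection with $\R$ in ZF. As shown above, an equilibrium of the game \eqref{E-blocks} would give a choice of one tuple from each $A_j$. Listing the entries of these tuples would give a countably infinite subset of $D$.
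\end{proof}

\section*{Conclusions}

For finite-dimensional strategies, a compact convex shared constraint, and continuous objective functions that are quasi-convex in their player's variable, Rosen's game has an equilibrium whatever the number of players. Its reduction to a classical game has exact limits. It can always be made continuous precisely when there are at most $\aleph_0$ players, and product-measurable precisely when there are at most $\aleph_1$. For unrestricted sets of players, Rosen's theorem cannot be deduced in ZF from the theorem of Arrow and Debreu, provided that ZF is consistent.

\end{document}
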